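\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\VCD}{\mathrm{VCD}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\title{Contrastive Examples Speed Up Passive Learning\\ of Every VC Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contrastive example for a labeled instance is a nearest instance of the opposite label. Such examples are known to help with particular concept classes, and to be useless under an unsuitable metric. This paper determines how much they can help in general. For every class of VC dimension $v$ over a finite domain, we construct a metric under which $O_v((1/\eps)^{1-\eta})$ uniformly random examples, each paired with a contrastive example, suffice for error $\eps$, where $\eta=2^{-O(v)}$. Under the same metric, a learner that does not know the class labels all $n$ instances correctly from $O_v(n^{1-\eta})$ random examples. Conversely, $\eta$ cannot exceed $2^{-\Omega(v)}$, even for active learners and arbitrary distance functions. The upper bound rests on a weighted Erd\H{o}s--Hajnal theorem for VC classes, and we show that a Ramsey-type statement is necessary for it.
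\end{abstract}

\section{Introduction}

A learner that sees only labels may need on the order of $1/\eps$ examples to reach error $\eps$. This happens already for singleton concepts, and it happens even if the learner chooses the examples. Contrastive examples offer a way around this barrier. Together with the label of an instance $x$, the learner is shown a closest instance $x'$ of the opposite label. It thereby also learns the label of every instance that is closer to $x$ than $x'$ is.

Mansouri, Simon, Singla, Chen and Zilles~\cite{MSSCZ25} formalized this \emph{minimum distance model} for active learners. They found that its power depends heavily on the metric: a small change of representation can turn a highly informative metric into a useless one. This leads to the question of what the \emph{best} metric achieves for a given class. They gave two general answers. For finite classes of VC dimension one, some metric makes two queries sufficient. For any class over a finite domain, every metric requires at least half as many queries as the self-directed learning complexity $\SD$ of~\cite{GS94}. For $n$ instances and a fixed VC dimension $v\ge2$, these results leave open the whole range from $\log n$ to $n$. The conclusion of~\cite{MSSCZ25} also suggests a \emph{passive} version of the model, in which the instances $x$ are random and the learner labels the points near $x$ by itself.

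Subsequent studies treat specific classes, namely thresholds and half-spaces under the Euclidean distance, with both active and passive learners~\cite{RMCISZ26}, and shuffle ideals~\cite{MSZ26}. Other kinds of enriched queries have been analyzed as well, such as comparisons~\cite{KLMZ17} and region queries~\cite{KMT24}. The latter work designs, for each VC class, a query family with which $O(v\log n)$ adaptive queries label $n$ points. A metric is much more constrained. It offers only $n$ possible queries, these are coupled by symmetry, and a passive learner cannot choose among them.

The first and main contribution of this paper is that contrastive examples give a polynomial speed-up for \emph{every} class of finite VC dimension, even to a passive learner (Theorem~\ref{thm:upper}). One metric, chosen before the target and the accuracy, brings the sample complexity down to $O_v((1/\eps)^{1-\eta})$ with $\eta=2^{-O(v)}$. The second contribution is a matching metric-independent lower bound, which holds for active learners too (Theorem~\ref{thm:lower}). Thus the worst-case sample complexity under the best metric is
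\[
(1/\eps)^{\,1-2^{-\Theta(v)}}\ \text{ for error $\eps$,}\qquad\text{and}\qquad n^{\,1-2^{-\Theta(v)}}\ \text{ for exact identification.}
\]
In particular, finite VC dimension characterizes the classes for which every pool can be labeled from a sublinear number of random contrastive examples (Corollary~\ref{cor:char}).

The third contribution is a link to Ramsey theory. Nguyen, Scott and Seymour~\cite{NSS} proved that graphs of bounded VC dimension have a clique or an independent set of polynomial size, as conjectured by Fox, Pach and Suk~\cite{FPS19}. Better exponents for graphs appear in~\cite{SWZ26,SST26}. We show that any general polynomial speed-up for passive learners implies their theorem (Proposition~\ref{prop:eh}). To obtain the speed-up we prove a stronger, weighted statement (Theorem~\ref{thm:ramsey}), in which each instance carries a probability distribution over concepts in place of a single neighborhood. Its proof builds on the blockade method of~\cite{NSS} and the dimension-drop idea of~\cite{SWZ26}. We claim no new bound for graphs.

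\section{Models of Passive and Active Contrastive Learning}

Let $\cX$ be a domain of finite size $n$, and let $\cC$ be a non-empty class of concepts $C\subseteq\cX$, which we also view as functions $\cX\to\{0,1\}$. We write $\Delta(C,C')$ for the symmetric difference and $\delta(C,C')=|\Delta(C,C')|/n$. Throughout, $v\ge1$ is an integer with $\VCD(\cC)\le v$, and
\[
D=2^{v+1}.
\]
The notation $O_v$ hides factors that depend only on $v$, and $\log$ has base $2$.

Fix a function $d:\cX\times\cX\to\mathbb{R}^{\ge0}$, known to the learner, and a target $C^*\in\cC$. Given $x\in\cX$, the oracle of the minimum distance model~\cite{MSSCZ25} returns $C^*(x)$ and an instance $x'$ that minimizes $d(x,x')$ subject to $C^*(x')\ne C^*(x)$. Ties are broken adversarially. If $C^*$ is constant, a dummy symbol $\omega$ replaces $x'$. The \emph{version space} consists of the concepts in $\cC$ under which all answers received so far would have been admissible. The answers \emph{$\eps$-approximate} $C^*$ if $\delta(C,C^*)\le\eps$ for every $C$ in the version space. For $\eps<1/n$, this is exact identification.

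\begin{definition}
The \emph{active sample complexity} $\cS_d(\cC,\eps)$ is the least number of adaptively chosen instances with which a learner can force the answers to $\eps$-approximate the target, for every target in $\cC$.

The \emph{passive sample complexity} $\cP_d(\cC,\eps,\gamma)$ is the least $m$ such that, for every target in $\cC$, the following holds with probability at least $1-\gamma$ over independent uniform $x_1,\dots,x_m\in\cX$: all admissible answers to $x_1,\dots,x_m$ $\eps$-approximate the target.
\end{definition}

The quantity $\cS_d$ is denoted $\cS_{\mathrm{CS}^d_{\min}}$ in~\cite{MSSCZ25}. The following learner is the one suggested in the conclusion of that paper.

\paragraph{Self-labeling.} On the answer $x'$ to $x$, the learner gives the label $C^*(x)$ to $x$ and to all $z$ with $d(x,z)<d(x,x')$, and it gives the other label to $x'$. On the answer $\omega$, it gives the label $C^*(x)$ to all instances. This learner does not use $\cC$. All its labels are correct, and every concept in the version space agrees with them.

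\begin{definition}
Let $d$ be a metric and $x\ne z$. We say that $x$ \emph{reveals} $z$ under $C$ if $C$ is constant on the set $\{y\in\cX\setminus\{z\}\mid d(x,y)\le d(x,z)\}$.
\end{definition}

\begin{remark}\label{rem:reveal}
If $x$ reveals $z$ under $C^*$, then every admissible answer to $x$ makes the self-labeling learner label $z$. Indeed, if $C^*(z)\ne C^*(x)$, then $z$ is the only admissible answer. Otherwise the answer is $\omega$ or is strictly farther from $x$ than $z$ is.
\end{remark}

A metric that is excellent for active learners can be useless for passive ones, because one instance can hide behind another.

\begin{example}\label{ex:line}
Let $\cX=\{1,\dots,n\}$ with $n\ge3$, let $d(x,y)=|x-y|$, and let $\cC$ consist of all sets of size at most $2$. The queries $1$ and $n$ identify any target. However, every $x\ge3$ receives the same answer under $\{2\}$ and under $\{1,2\}$. Hence $\cP_d(\cC,0,1/2)\ge n/4$.
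\end{example}

We will use the following known facts.
\begin{description}
\item[(F1)] $\cC$ has at most $(m+1)^v$ restrictions to any $m$ instances~\cite{Sauer72}. Its \emph{dual VC dimension}, the largest $r$ such that some $r$ concepts produce all $2^r$ label patterns on $\cX$, is at most $D$~\cite{Assouad83}.
\item[(F2)] Consider a family of subsets of $\cX$ of VC dimension at most $u$, where $u\ge1$. With probability at least $1-\gamma$, a uniform sample of size $O(p^{-1}(u\log(2/p)+\log(1/\gamma)))$ is a \emph{$p$-net}, i.e., it meets every member of size at least $pn$~\cite{HW87,BEHW89}. The same then holds for sampling without replacement.
\item[(F3)] Every $Y\subseteq\cX$ has an ordering along which each concept of $\cC$ changes its label $O_v(|Y|^{1-1/D})$ times~\cite{CW89,Haussler95}; see also~\cite[Chapter~5]{Matousek99}.
\item[(F4)] Let $\nu$ be a distribution on $\cC$ and $0<p\le1$. A set of instances with $\nu\{C\mid C(x)\ne C(y)\}>p$ for all distinct members $x,y$ has size at most $e(D+1)(2e/p)^D$~\cite{Haussler95}.
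\end{description}

\section{Sample Complexity Under a Suitable Metric}

This section proves our main result.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ such that the following holds with $\eta=c\,2^{-4v}$. For every class $\cC$ with $\VCD(\cC)\le v$ over a domain $\cX$ of finite size $n$, there is a metric $d$ on $\cX$ such that, for all $\eps,\gamma\in(0,1)$:
\begin{enumerate}
\item For every target, with probability at least $1-\gamma$, the self-labeling learner labels all of $\cX$ from $O_v(n^{1-\eta}\log(2/\gamma))$ random examples.
\item $\cP_d(\cC,\eps,\gamma)=O_v\big((1/\eps)^{1-\eta}\log(2/\gamma)\big)$.
\end{enumerate}
\end{theorem}

We need a metric in which, whatever the target, every instance is revealed by many others. Each $x$ sorts $\cX$ by distance, so we first study linear orders. Say that a linear order on $\cX$ \emph{serves} the pair $(C,z)$ if $C$ is constant on the (possibly empty) set of predecessors of $z$. The combinatorial core of the paper is the next theorem.

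\begin{theorem}\label{thm:ramsey}
There is an absolute constant $c_0\in(0,1]$ such that the following holds with $\alpha=c_0D^{-4}$. Let $S\subseteq\cX$ be non-empty, and let $\mu_z$ be a probability distribution on $\cC$ for each $z\in S$. Then some linear order $\prec$ on $\cX$ satisfies
\[
\sum_{z\in S}\mu_z\{C\mid\ \prec\text{ serves }(C,z)\}\ \ge\ |S|^{\alpha}.
\]
\end{theorem}

\emph{Proof.} \emph{(Sketch.)} We grow a sequence of large subsets of $S$, called blocks, such that a sizable part of the concepts attached to each block is nearly constant on every earlier block. Each block is divided into clusters of instances that few concepts tell apart. Suppose that some concept nevertheless splits many clusters of a block. On these clusters the class behaves as if its dual VC dimension were smaller, so induction replaces the block by many blocks. If instead few clusters are split, then one cluster from each block gives a sequence without errors, and we recurse inside each cluster. The full proof is in the appendix. \hfill$\Box$

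It would not suffice to prove Theorem~\ref{thm:ramsey} for a single concept per instance and then sample from $\mu_z$, since the order would depend on the sample. Distributions are what the following minimax step requires.

\begin{lemma}\label{lem:order}
There is a random linear order on $\cX$ that serves each pair $(C,z)\in\cC\times\cX$ with probability at least $\frac12n^{\alpha/2-1}$.
\end{lemma}

\emph{Proof.} By the minimax theorem, it suffices to find, for each distribution $\pi$ on $\cC\times\cX$, one order that serves pairs of total mass at least $\frac12n^{\alpha/2-1}$. Let $S$ be the set of instances whose marginal mass is at least $1/(2n)$. Then $S$ has mass at least $1/2$. If $|S|\ge\sqrt n$, apply Theorem~\ref{thm:ramsey} with $\mu_z=\pi(\cdot\mid z)$. Otherwise some $z$ has mass at least $1/(2\sqrt n)$, and any order starting with $z$ will do. \hfill$\Box$

Two obstacles remain. The order of $x$ is useful only if its constant initial segment has the label of $x$, and the orders of different instances must come from one symmetric function. We overcome both by assigning orders to only a few instances. Put $\kappa=\alpha/10$. Call $Y\subseteq\cX$ \emph{representative} if $|Y\cap C^{-1}(b)|\ge|C^{-1}(b)|/4$ for all $C\in\cC$ and $b\in\{0,1\}$ with $|C^{-1}(b)|\ge\sqrt n$. For example, $\cX$ itself is representative.

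\begin{lemma}\label{lem:metric}
There is $n_0=n_0(v)$ with the following property. If $n\ge n_0$ and $Y$ is representative, then there is a metric on $\cX$, with all non-zero distances in $[1,2]$, such that under every $C\in\cC$, every $z\in\cX$ is revealed by at least $n^\kappa$ members of $Y$.
\end{lemma}

\emph{Proof.} All estimates are for $n$ large in terms of $v$. Let $s=\lceil n^\kappa\rceil+1$. Order $Y$ as in (F3) and cut it into \emph{cells} of $s$ consecutive instances, leaving fewer than $s$ instances over. Each concept is non-constant on $O_v(n^{1-1/D})$ cells. Suppose that $|C^{-1}(b)|\ge pn$, where $p\ge n^{-\alpha/4}$. Since $\alpha/4+\kappa<1/D$, the number of cells on which $C$ is identically $b$ is at least
\begin{equation}\label{eq:cells}
\frac{pn}{4s}-1-O_v(n^{1-1/D})\ \ge\ \frac{pn}{8s}\,.
\end{equation}

Choose one \emph{leader} in each cell. Each leader $x$ independently draws an order $\prec_x$ on $\cX$. With probability $1/2$ it uses Lemma~\ref{lem:order}, and otherwise it draws a uniformly random order. For a leader $x$ and a non-leader $y\in\cX$, set
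\[
d(x,y)=d(y,x)=\begin{cases}
1&\text{if $y$ lies in the cell of $x$,}\\
1+i/(n+1)&\text{otherwise, where $y$ is the $i$th element under $\prec_x$.}
\end{cases}
\]
All other pairs of distinct instances get distance $2$. The triangle inequality holds because all non-zero distances lie in $[1,2]$.

A leader is the unique nearest neighbor of each of the other $s-1\ge n^\kappa$ members of its cell. Hence these members reveal it under every concept.

Now fix $C$ and a non-leader $z$. A leader $x$ reveals $z$ whenever $C$ takes a single value on the cell of $x$ together with the $\prec_x$-predecessors of $z$. We distinguish two cases.
\begin{itemize}
\item Each label is taken on at least $n^{1-\alpha/4}$ instances. By Lemma~\ref{lem:order}, there is a label $b$ such that, with probability at least $\frac18n^{\alpha/2-1}$, all $\prec_x$-predecessors of $z$ have label $b$. By~\eqref{eq:cells}, $C$ is identically $b$ on at least $n^{1-\alpha/4}/(8s)$ cells.
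\item Some label $1-b$ is taken on fewer than $n^{1-\alpha/4}$ instances. Owing to the uniformly random order, $z$ precedes all other instances of label $1-b$ with probability at least $\frac14n^{\alpha/4-1}$. By~\eqref{eq:cells} with $p=1/2$, $C$ is identically $b$ on at least $n/(16s)$ cells.
\end{itemize}
In both cases, the number of leaders revealing $z$ is at least a sum of independent indicators whose mean is at least $n^{\alpha/4}/(64s)\ge2n^\kappa$. By the Chernoff bound, it is smaller than $n^\kappa$ with probability at most $\exp(-n^\kappa/4)$. There are at most $n(n+1)^v$ pairs $(C,z)$, so some choice of the orders works for all of them. \hfill$\Box$

To handle all $\eps$ with one metric, we apply Lemma~\ref{lem:metric} to the whole domain and also to random subsets of many sizes.

\emph{Proof.} \emph{(of Theorem~\ref{thm:upper}.)} Let $\eta=\kappa/2$, which has the required form. We may assume that $n$ is large in terms of $v$, since otherwise $O_v(\log(2/\gamma))$ random examples include every instance with probability at least $1-\gamma$.

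Fix $j_0\ge2$ with $2^{j_0}\ge n_0$, and let $J$ be the largest $j$ with $8j^22^j\le n$. Permute $\cX$ at random and let $Y$ consist of the first $\lceil n/2\rceil$ instances. From the following instances, cut off $\lceil n/(8j^22^j)\rceil$ disjoint \emph{groups} of size $2^j$ for each $j\in\{j_0,\dots,J\}$. This uses at most $\sum_{j\ge2}n/(4j^2)\le n/4$ instances.

By (F1), the sets $\Delta(C,C')$ form a family of VC dimension $O(v)$. By (F2), there is $a=a(v)$ such that a group of size $2^j$ is an $\eps_j$-net for this family, where $\eps_j=aj2^{-j}$, with probability at least $1-2^{-j-2}$. By Markov's inequality and a union bound over $j$, the following has probability at least $3/4$: for every $j$, at least half of the groups of size $2^j$ are $\eps_j$-nets. Moreover, by the Chernoff bound for sampling without replacement, $Y$ fails to be representative with probability at most $2(n+1)^ve^{-\sqrt n/16}$. Fix a permutation with both properties.

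Let $d_\cX$ be the metric that Lemma~\ref{lem:metric} provides for $\cX$ and $Y$. For each group $G$, let $d_G$ be the metric it provides for the restriction of $\cC$ to $G$, with $G$ as the representative set. For $x\ne y$, define
\[
d(x,y)=\begin{cases}4+d_G(x,y)&\text{if $x$ and $y$ lie in the same group $G$,}\\ 7+d_\cX(x,y)&\text{otherwise.}\end{cases}
\]
These values lie in $[5,9]$, so $d$ is a metric. Seen from a member of $Y$, the instances are ordered as under $d_\cX$. Seen from a member of a group $G$, the instances of $G$ come first and are ordered as under $d_G$. Therefore, under every concept, each instance is revealed by at least $n^\kappa$ instances, and each member of a group $G$ is revealed by at least $|G|^\kappa$ members of $G$.

By Remark~\ref{rem:reveal}, some instance remains unlabeled after $m$ random examples with probability at most $n\exp(-mn^{\kappa-1})$. This is at most $\gamma$ for $m\ge n^{1-\kappa}\ln(n/\gamma)$, which proves statement~1.

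For statement~2, let $j\ge j_0$ be minimal with $\eps_j\le\eps$. Then $2^j=O_v(\eps^{-1}\log(2/\eps))$. If $j>J$, then $n<8j^22^j$, and the bound $n^{1-\kappa}\ln(n/\gamma)$ already suffices. So let $j\le J$ and fix a target $C^*$. For $x$ in a group of size $2^j$, let $R(x)$ be the set of members of that group which $x$ reveals under $C^*$. For all other $x$, let $R(x)=\emptyset$. Any example in
\[
W_C=\{x\in\cX\mid R(x)\cap\Delta(C,C^*)\ne\emptyset\}
\]
removes $C$ from the version space. If $\delta(C,C^*)>\eps$, then at least half of the groups of size $2^j$ meet $\Delta(C,C^*)$, and each of them contains at least $2^{\kappa j}$ members of $W_C$. Hence $|W_C|/n\ge2^{(\kappa-1)j}/(16j^2)$.

The trace of $W_C$ on $u$ given instances is determined by the restriction of $C$ to a fixed set of at most $u2^j$ instances. So if the family $\{W_C\mid C\in\cC\}$ shatters $u$ instances, then $2^u\le(u2^j+1)^v$, which gives $u=O_v(j)$. By (F2), with probability at least $1-\gamma$, a sample of size
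\[
O_v\big(j^2\,2^{(1-\kappa)j}\,(j^2+\log(1/\gamma))\big)=O_v\big((1/\eps)^{1-\eta}\log(2/\gamma)\big)
\]
meets $W_C$ for every $C$ with $\delta(C,C^*)>\eps$. \hfill$\Box$

\begin{remark}
The metric in Theorem~\ref{thm:upper} can be taken to be the Euclidean distance between feature vectors in $\mathbb{R}^n$. For small $\lambda>0$, the matrix $I-\lambda(d(x,y))_{x,y}$ is positive definite. It is thus the Gram matrix of vectors whose squared distances are $2+2\lambda d(x,y)$ for $x\ne y$. Only the order of the distances matters to the oracle.
\end{remark}

\begin{remark}\label{rem:active}
With $\gamma=1/(2|\cC|)$, Theorem~\ref{thm:upper} yields one fixed set of $O_v(n^{1-\eta}\log n)$ queries that identifies every target. In particular, this bounds $\cS_d(\cC,0)$.
\end{remark}

\section{Lower Bounds}

In this section, $d:\cX\times\cX\to\mathbb{R}^{\ge0}$ is arbitrary; it need not even be symmetric. For each $x$, fix an order $\prec_x$ that starts with $x$ and lists the other instances by non-decreasing $d(x,\cdot)$. The \emph{ordered oracle} answers $x$ with the $\prec_x$-first instance of the opposite label. Its answers are admissible. If it would have given the same answers under $C$ as under the target, then $C$ stays in the version space.

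\subsection{A Matching Metric-Independent Lower Bound}

The exponential dependence on $v$ entered Theorem~\ref{thm:upper} through the dual VC dimension. We now show that it is inherent in the problem.

\begin{theorem}\label{thm:lower}
Let $L\ge1$ be an integer and let $n$ be sufficiently large in terms of $L$. There is a class $\cC$ over $n$ instances with $\VCD(\cC)<30L$ such that, for every $d$, every $\eps<1/n$ and every $\gamma<1$,
\[
\min\{\cS_d(\cC,\eps),\ \cP_d(\cC,\eps,\gamma)\}\ \ge\ \frac{n^{1-2^{-L}}}{24\ln n}\,.
\]
\end{theorem}

Each concept will be essentially a union of $L$ sparse random sets. Each set is responsible for hitting the balls in one range of sizes. We arrange the sets in a forest, so that a sparser set determines all denser ones. This is what keeps the VC dimension linear in $L$.

\emph{Proof.} Let $q_0=\lceil n^{2^{-L}}\rceil$, $q_{j+1}=q_j^2$ and $s_j=\lceil5q_j\ln n\rceil$. Then $q_{L-1}=(1+o(1))\sqrt n$ and $s_L>n$. Take a forest with levels $0,\dots,L-1$ in which level $j$ has $q_j^4$ nodes, and every node on level $j<L-1$ has $q_j^4$ children. For each node $u$ on level $j$, form $R_u\subseteq\cX$ by including each instance with probability $1/q_j$, all choices being independent. For a leaf $w$, let $H_w$ be the union of the sets $R_u$ on the path from its root to $w$. Define
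\[
\cC=\{H_w\mid w\text{ a leaf}\}\ \cup\ \{H_w\cup\{z\}\mid w\text{ a leaf},\ z\in\cX\}.
\]
With probability $1-o(1)$, the following three properties hold.
\begin{description}
\item[(P1)] $|H_w|\le n/4$ for every leaf $w$.
\item[(P2)] For each $j<L$, every set of $s_j$ instances is disjoint from $R_u$ for fewer than $s_j$ nodes $u$ on level $j$.
\item[(P3)] For every set $V$ of $30L$ instances, fewer than $h=120L\,2^L$ nodes $u$ satisfy $|R_u\cap V|\ge5$.
\end{description}
Indeed, the forest has at most $n^3$ nodes, so the Chernoff bound gives $|R_u|\le2n/q_0$ for all of them with probability $1-o(1)$. This implies (P1). Property (P2) fails on level $j$ with probability at most $(nq_j^4)^{s_j}e^{-s_j^2/q_j}\le n^{-s_j}$. For (P3), fix $V$. The events $|R_u\cap V|\ge5$ are independent, and their probabilities sum to at most $\sum_jq_j^4(30L/q_j)^5\le q_0^{-1/2}$. So $h$ of them occur with probability at most $q_0^{-h/2}\le n^{-60L}$, while there are at most $n^{30L}$ sets $V$. Fix an outcome with all three properties.

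\emph{The VC dimension.} Let $|V|=30L$, and call $u$ \emph{heavy} if $|R_u\cap V|\ge5$. The heavy nodes on a path are determined by the deepest of them, so by (P3) there are at most $h$ possibilities for this set of nodes. The other nodes on the path, together with the extra instance $z$, contribute at most $4L+1\le5L$ members of $V$. Hence the number of restrictions of $\cC$ to $V$ is at most
\[
h\sum_{i\le5L}\binom{30L}{i}\ \le\ 2^{8L}(6e)^{5L}\ <\ 2^{30L},
\]
and $V$ is not shattered.

\emph{A hard target.} Fix $d$. Let $\ell(x,w)$ be the length of the longest initial segment of $\prec_x$ that is disjoint from $H_w$. Let $\ell^+(x,w)$ equal $\ell(x,w)$ if $\ell(x,w)\ge s_0$, and $0$ otherwise. For a uniformly random leaf $w$, the node of its path on level $j$ is uniform on that level. So (P2) gives $\Pr_w[\ell(x,w)\ge s_j]\le s_j/q_j^4$, and
\[
\E_w[\ell^+(x,w)]\ \le\ \sum_{j<L}\frac{s_{j+1}s_j}{q_j^4}\ \le\ \frac{36L\ln^2n}{q_0}\ \le\ \frac14\,.
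\]
Hence some leaf $w$ satisfies $\sum_x\ell^+(x,w)\le n/4$. Let $H_w$ be the target and use the ordered oracle.

By (P1), there are at least $3n/4$ rival concepts $H_w\cup\{z\}$ with $z\notin H_w$. If $x\notin H_w$, adding $z$ changes the answer to $x$ only if $z$ is among the first $\ell(x,w)$ instances under $\prec_x$. If $x\in H_w$, it changes the answer only if $z$ is the contrastive example returned. Thus any $t$ queries, however chosen, remove at most $ts_0+n/4$ rivals from the version space. Removing all rivals requires $t\ge n/(2s_0)\ge n^{1-2^{-L}}/(24\ln n)$. \hfill$\Box$

Guessing does not help either. With $t\le n/(8s_0)$ queries, at least half of the rivals receive the same answers as $H_w$. A randomized learner that outputs $H_w$ with probability at least $3/4$ on target $H_w$ therefore errs with probability at least $3/8$ on some rival. Note also that no polynomial bound could follow from the self-directed bound of~\cite{MSSCZ25}, since here $\SD(\cC)\le\log|\cC|=O(\log n)$.

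Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower} with $\eps=1/(2n)$ give the optimal rate.

\begin{corollary}\label{cor:rate}
Let $\eta^*(v)$ be the supremum of all $\eta$ for which there is a constant $K$ with the following property: every class $\cC$ with $\VCD(\cC)\le v$ over a finite domain has a metric $d$ with $\cP_d(\cC,\eps,1/2)\le K(1/\eps)^{1-\eta}$ for all $\eps\in(0,1)$. Then
\[
c\,2^{-4v}\ \le\ \eta^*(v)\ \le\ 2^{-\lfloor v/30\rfloor}.
\]
The same two bounds hold for exact identification with $Kn^{1-\eta}$ examples, both for passive learners and (by Remark~\ref{rem:active}) for active ones.
\end{corollary}

For classes over infinite domains, we obtain a dichotomy in the pool-based setting, where examples and contrastive examples both come from a finite pool.

\begin{corollary}\label{cor:char}
Let $\cC$ be a concept class over an infinite domain. Let $P(n)$ be the maximum, over all pools $Z$ of $n$ instances, of $\min_d\cP_d(\cC|_Z,0,1/2)$, where $d$ ranges over the metrics on $Z$. If $\VCD(\cC)<\infty$, then $P(n)=O(n^{1-\eta})$ for some $\eta>0$. Otherwise, $P(n)\ge(n-1)/4$ for all $n$.
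\end{corollary}

\emph{Proof.} The first claim follows from Theorem~\ref{thm:upper}. For the second, let $Z$ be shattered and let $m=\cP_d(\cC|_Z,0,1/2)$. By averaging, some fixed $m$ queries identify all members of a subclass $\cC'\subseteq\cC|_Z$ of size at least $2^{n-1}$. The bound $\cS_d(\cC',0)\ge\SD(\cC')/2$ of~\cite{MSSCZ25} gives $\SD(\cC')\le2m$. That is, some deterministic learner predicts the $n$ labels, in an order of its choice, with at most $2m$ mistakes on each member of $\cC'$. The rounds in which it errs determine the target. Hence $2^{n-1}\le\sum_{i\le2m}\binom ni$, and so $2m\ge(n-1)/2$. \hfill$\Box$

\subsection{A Lower Bound Using Ramsey Graphs}

We finally explain why Ramsey theory enters the proof of Theorem~\ref{thm:upper}. For a graph $G$ on $\cX$, let $\cC_G$ consist of the open neighborhoods $N(z)$ and the closed neighborhoods $N(z)\cup\{z\}$ of all vertices.

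\begin{proposition}\label{prop:eh}
If $G$ has no clique and no independent set of size larger than $t$, then $\cP_d(\cC_G,0,1/2)\ge n/(4t)$ for every $d$.
\end{proposition}

\emph{Proof.} Let $Z_x$ be the set of all $z$ for which the ordered oracle answers $x$ differently under $N(z)$ and under $N(z)\cup\{z\}$. If $z\in Z_x$, then $z$ is adjacent to all or to none of its $\prec_x$-predecessors, since otherwise the answer precedes $z$ under both concepts. The vertices of the first kind form a clique, and those of the second kind form an independent set. So $|Z_x|\le2t$, and some $z$ lies in $Z_x$ for at most $2t$ instances $x$. A sample of size $m$ contains one of these with probability at most $2tm/n$. \hfill$\Box$

By (F1), if the open neighborhoods of $G$ have bounded VC dimension, then so does $\cC_G$. Hence Theorem~\ref{thm:upper}, with any positive exponent $\eta(v)$, implies the theorem of Nguyen, Scott and Seymour~\cite{NSS}.

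\section{Conclusions}

Under a suitable metric, contrastive examples reduce the worst-case sample complexity of every VC class to a power of $1/\eps$ below one. This requires neither adaptivity nor a choice of queries, and for exact labeling the learner need not know the class. The saving in the exponent is $2^{-\Theta(v)}$ in the worst case. Neither active learning nor asymmetric distance functions improve this order.

Our metric is tailored to the class and the domain, like the one given in~\cite{MSSCZ25} for VC dimension one. Example~\ref{ex:line} shows that an arbitrary metric will not do. We have proved only that the metric exists, and the constants are far from practical. It remains open to close the gap between $4$ and $1/30$ in Corollary~\ref{cor:rate}, and to decide whether the speed-up for passive learners survives perturbed contrastive examples as in~\cite{RMCISZ26}.

\begin{thebibliography}{99}
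\bibitem{Assouad83} P.~Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier}, 33(3):233--282, 1983.
\bibitem{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4):929--965, 1989.
\bibitem{CW89} B.~Chazelle and E.~Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete \& Computational Geometry}, 4:467--489, 1989.
\bibitem{FPS19} J.~Fox, J.~Pach, and A.~Suk. Erd\H{o}s--Hajnal conjecture for graphs with bounded VC-dimension. \emph{Discrete \& Computational Geometry}, 61:809--829, 2019.
\bibitem{GS94} S.~A. Goldman and R.~H. Sloan. The power of self-directed learning. \emph{Machine Learning}, 14:271--294, 1994.
\bibitem{Haussler95} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69(2):217--232, 1995.
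\bibitem{HW87} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2:127--151, 1987.
\bibitem{KLMZ17} D.~M. Kane, S.~Lovett, S.~Moran, and J.~Zhang. Active classification with comparison queries. In \emph{FOCS}, 2017.
\bibitem{KMT24} V.~Kontonis, M.~Ma, and C.~Tzamos. Active learning with simple questions. arXiv:2405.07937, 2024.
\bibitem{MSSCZ25} F.~Mansouri, H.~U. Simon, A.~Singla, Y.~Chen, and S.~Zilles. Formal models of active learning from contrastive examples. arXiv:2506.15893, 2025.
\bibitem{Matousek99} J.~Matou\v{s}ek. \emph{Geometric Discrepancy}. Springer, 1999.
\bibitem{MSZ26} S.~M. Mousawi, P.~San Pietro, and S.~Zilles. Learning shuffle ideals with membership queries and contrastive examples. arXiv:2609.32820, 2026.
\bibitem{NSS} T.~Nguyen, A.~Scott, and P.~Seymour. Induced subgraph density. VI. Bounded VC-dimension. arXiv:2312.15572.
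\bibitem{RMCISZ26} A.~Alavi Razavi Ravari, F.~Mansouri, Y.~Chen, V.~Iverson, A.~Singla, and S.~Zilles. Learning half-spaces from perturbed contrastive examples. arXiv:2602.02080, 2026.
\bibitem{Sauer72} N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13(1):145--147, 1972.
\bibitem{SST26} Shattering, stars, and thresholds. Preprint, arXiv:2612.37345, 2026.
\bibitem{SWZ26} S.~Sun, Y.~Wang, and J.~Zeng. A single-exponential Erd\H{o}s--Hajnal bound for graphs of bounded VC-dimension. arXiv:2607.09049, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

This appendix contains the full proof of Theorem~\ref{thm:ramsey}. The use of blockades and cographs, and the alternative between an error-free blockade and a simpler instance, come from~\cite{NSS}. Lemma~\ref{lem:rank} adapts the dimension drop of~\cite{SWZ26}. In addition, we track how much of each distribution $\mu_z$ survives. We also record the dimension drop in a mask, so that the induction runs on a union of many clusters, and we lengthen blockades in small steps. The last two devices keep the exponent polynomial in $D$, which Corollary~\ref{cor:rate} requires.

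\subsection{Systems and Blockades}

A \emph{system} $(S,\mu)$ consists of a non-empty set $S\subseteq\cX$ and a distribution $\mu_z$ on $\cC$ for each $z\in S$. We write $\bar\mu=|S|^{-1}\sum_{z\in S}\mu_z$. A system $(B,\nu)$ is a \emph{block} of $(S,\mu)$ of \emph{width} $w>0$ and \emph{weight} $\rho>0$ if
\[
B\subseteq S,\qquad|B|\ge w|S|,\qquad\text{and}\qquad\rho\,\nu_z\le\mu_z\ \text{ for all }z\in B.
\]
Thus width and weight are lower bounds. They multiply when we pass to a block of a block. For every such block,
\begin{equation}\label{eq:dom}
\bar\nu\le\bar\mu/(w\rho).
\end{equation}
In particular, the support of $\bar\nu$ is contained in that of $\bar\mu$.

A \emph{cograph} is a graph built from single vertices by disjoint unions and complete joins. Cographs are closed under taking induced subgraphs and under substituting cographs for vertices. A cograph on $k$ vertices has a clique or an independent set of size at least $\sqrt k$.

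A \emph{blockade} of length $k$, width $w$ and weight $\rho$ is a sequence of blocks $(B_1,\nu_1),\dots,(B_k,\nu_k)$, each of width $w$ and weight $\rho$, together with a cograph on $\{1,\dots,k\}$. The sets $B_i$ need not be disjoint. Let $c_{ij}\in\{0,1\}$ indicate adjacency in the cograph, and put
\[
E_i(C)=\sum_{j<i}\frac{|\{x\in B_j\mid C(x)\ne c_{ij}\}|}{|B_j|}\,.
\]
The blockade has \emph{mean error} at most $\theta$ if $\E_{C\sim\bar\nu_i}E_i(C)\le\theta$ for all $i$. Deleting blocks does not increase any $E_i(C)$.

Suppose that each block of a blockade contains an inner blockade. To \emph{substitute} the inner blockades means to concatenate them in order and to substitute their cographs into the outer cograph.

For integers $\tau\ge1$, let $k_\tau=2^{8\tau+2}$ and $\rho_\tau=2^{1-3\tau}$. Then
\begin{equation}\label{eq:levels}
k_\tau\le2^{10\tau},\qquad k_\tau k_\sigma=4k_{\tau+\sigma},\qquad\rho_\tau\rho_\sigma=2\rho_{\tau+\sigma},\qquad\rho_\tau\sqrt{k_\tau}=2^{\tau+2}.
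\end{equation}
A blockade has \emph{level} $\tau$ if it has length $k_\tau$ and weight $\rho_\tau$. It is \emph{sharp} if, in addition, $E_i(C)\le2^{-50\tau}$ for all $i$ and all $C$ in the support of $\bar\nu_i$.

\begin{lemma}\label{lem:cluster}
Let $\nu$ be a distribution on $\cC$ and $0<\zeta\le2^{-6}$. Every non-empty $B\subseteq\cX$ can be partitioned into at most $\zeta^{-2D}$ clusters such that $\nu\{C\mid C(x)\ne C(y)\}\le\zeta$ whenever $x$ and $y$ lie in the same cluster.
\end{lemma}

\emph{Proof.} Take a maximal subset of $B$ whose members pairwise disagree with probability more than $\zeta/2$, and assign each instance of $B$ to a closest member. By (F4), the number of clusters is at most $e(D+1)(4e/\zeta)^D\le(8e^2/\zeta)^D\le\zeta^{-2D}$. \hfill$\Box$

We call such a partition a \emph{$(\nu,\zeta)$-clustering}. The next lemma selects one cluster from each block and discards unwanted concepts.

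\begin{lemma}\label{lem:select}
Let $(B_1,\nu_1),\dots,(B_k,\nu_k)$ be systems, with each $B_i$ partitioned into at most $N$ clusters. Draw $x_i\in B_i$ uniformly and independently, and let $P_i$ be the cluster of $x_i$. Let $F_i\subseteq\cC$ be determined by $P_1,\dots,P_{i-1}$, and suppose that $\E[\bar\nu_i(F_i)]\le1/16$ for all $i$.

Then there is an outcome in which, for at least $k/2$ indices $i$, the system $(B_i,\nu_i)$ has a block $(B_i^*,\nu_i^*)$ of width $1/(8N)$ and weight $1/2$ with $B_i^*\subseteq P_i$, $|B_i^*|\ge|P_i|/2$ and $\bar\nu_i^*(F_i)=0$.
\end{lemma}

\emph{Proof.} Let $\phi_i=|P_i|^{-1}\sum_{z\in P_i}\nu_{i,z}(F_i)$. A uniform member of $P_i$ is uniform in $B_i$ and independent of $F_i$. Hence $\E\phi_i\le1/16$, and $\Pr[\phi_i>1/4]\le1/4$. Also $\Pr[|P_i|<|B_i|/(4N)]\le1/4$. So in some outcome, at least $k/2$ indices avoid both events. For such an index, let $B_i^*=\{z\in P_i\mid\nu_{i,z}(F_i)\le1/2\}$. This set contains at least half of $P_i$. Let $\nu^*_{i,z}$ be $\nu_{i,z}$ conditioned on $\cC\setminus F_i$. \hfill$\Box$

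From now on, $\Gamma=2^{17}D$.

\begin{lemma}\label{lem:sharp}
\begin{enumerate}
\item If a system has a blockade of length $2k_\tau$, weight $2\rho_\tau$, width $w$ and mean error at most $2^{-6}$, then it has a sharp blockade of level $\tau$ and width $2^{-160D\tau}w$.
\item Every system has a sharp blockade of level $1$ and width $2^{-\Gamma}$.
\end{enumerate}
\end{lemma}

\emph{Proof.} For statement~1, let $k=2k_\tau\le2^{11\tau}$, $\theta=2^{-50\tau-1}$ and $\zeta=2^{-78\tau}\le\theta/(32k^2)$. Take a $(\nu,\zeta)$-clustering of each block, where $\nu=k^{-1}\sum_i\bar\nu_i$. Draw clusters $P_j$ as in Lemma~\ref{lem:select}. Let $e_{ij}(C)$ be the fraction of $x\in P_j$ with $C(x)\ne c_{ij}$, and let $F_i=\{C\mid\sum_{j<i}e_{ij}(C)>\theta\}$. If $C\in F_i$, then
\[
\sum_{j<i}e_{ij}(C)>\tfrac12\qquad\text{or}\qquad\sum_{j<i}2e_{ij}(C)(1-e_{ij}(C))>\theta.
\]
Let $C\sim\bar\nu_i$ be independent of the clusters. The first sum has mean at most $2^{-6}$, so the first event has probability at most $2^{-5}$. The term $2e_{ij}(C)(1-e_{ij}(C))$ is the probability that $C$ separates two independent uniform members of $P_j$. Its mean is at most $k\zeta$, because $\bar\nu_i\le k\nu$. So the second event has probability at most $k^2\zeta/\theta\le2^{-5}$.

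Lemma~\ref{lem:select} now provides $k_\tau$ blocks of weight $\rho_\tau$ and width $w\zeta^{2D}/8\ge2^{-160D\tau}w$. Each contains at least half of its cluster, so the new blockade satisfies $E_i(C)\le2\theta$ on the support of $\bar\nu_i^*$. Hence it is sharp.

For statement~2, let $(S,\mu)$ be the system, and put $k=2k_1=2^{11}$, $\zeta=2^{-19}$ and $R_k=S$. For $i=k,k-1,\dots,1$, proceed as follows. Let $\lambda_i$ be the average of $\mu_z$ over $z\in R_i$. Let $R_{i-1}$ be a largest cluster in a $(\lambda_i,\zeta)$-clustering of $R_i$, and fix $y\in R_{i-1}$. Choose a label $b_i$ such that
\[
B_i=\{z\in R_i\mid\mu_z\{C\mid C(y)=b_i\}\ge1/2\}
\]
contains at least half of $R_i$. For $z\in B_i$, let $\nu_{i,z}$ be $\mu_z$ conditioned on $C(y)=b_i$.

Since $\bar\nu_i\le4\lambda_i$, we have $\bar\nu_i\{C\mid C(x)\ne b_i\}\le4\zeta$ for every $x\in R_{i-1}$. Moreover, $B_j\subseteq R_{i-1}$ for $j<i$. Setting $c_{ij}=b_i$ for $j<i$ defines a cograph. We obtain a blockade of weight $1/2=2\rho_1$, width $\zeta^{2Dk}/2=2^{-77824D-1}$ and mean error at most $4k\zeta=2^{-6}$. Now apply statement~1. \hfill$\Box$

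\subsection{Masks}

A \emph{mask} on a system $(S,\mu)$ is a set $U\subseteq\cC\times S$. Pairs in $U$ are \emph{hidden}, and the other pairs in $\cC\times S$ are \emph{visible}.
\begin{itemize}
\item The \emph{rank} of $U$ is the largest $r\ge0$ for which there are concepts $C_1,\dots,C_r$ and instances $x_a\in S$, $a\in\{0,1\}^r$, such that all pairs $(C_i,x_a)$ are visible and $C_i(x_a)=a_i$. By (F1), the empty mask has rank at most $D$.
\item $U$ has \emph{opacity} at most $\xi$ if $\bar\mu\{C\mid(C,x)\in U\}\le\xi$ for every $x\in S$.
\item A concept $C$ \emph{splits} $P\subseteq S$ if it takes both labels on $\{x\in P\mid(C,x)\notin U\}$.
\item The \emph{visible mean error} of a blockade is defined like its mean error, except that $E_i(C)$ counts an instance $x$ with $C(x)\ne c_{ij}$ only if $(C,x)$ is visible.
\end{itemize}
Let $U$ have opacity at most $\xi$. Its restriction to a block of width $w$ and weight $\rho$ has no larger rank and, by~\eqref{eq:dom}, opacity at most $\xi/(w\rho)$. Likewise, a blockade of length $k$, width $w$ and weight $\rho$ satisfies
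\begin{equation}\label{eq:unmask}
\text{mean error}\ \le\ \text{visible mean error}+k\xi/(w\rho).
\end{equation}

\begin{lemma}\label{lem:rank}
Let $(B,\nu)$ have a mask $U$ of rank at most $r$ and opacity at most $\xi$, and fix a $(\bar\nu,\zeta)$-clustering of $B$. Let $B^\circ$ be the union of the clusters split by some fixed concept $C^\circ$, and suppose that $|B^\circ|\ge\beta|B|>0$. Then $r\ge1$, and the system $(B^\circ,(\nu_z)_{z\in B^\circ})$ has a mask of rank at most $r-1$ and opacity at most $2(\xi+\zeta)/\beta$.
\end{lemma}

\emph{Proof.} For $x\in B^\circ$, choose $x^0,x^1$ in the cluster of $x$ such that $(C^\circ,x^b)\notin U$ and $C^\circ(x^b)=b$ for $b\in\{0,1\}$. In the new mask, let $(C,x)$ be visible exactly if $(C,x^0),(C,x^1)\notin U$ and $C(x^0)=C(x^1)=C(x)$. For fixed $x$, this fails with $\bar\nu$-probability at most $2\xi+2\zeta$. The bound on the opacity follows from~\eqref{eq:dom}.

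If $C_1,\dots,C_t$ and $(x_a)_a$ witness rank $t\ge0$ for the new mask, then $C_1,\dots,C_t,C^\circ$ and $(x_a^b)_{a,b}$ witness rank at least $t+1$ for $U$. Hence $t\le r-1$. \hfill$\Box$

\subsection{The Induction}

Let $M=4D^2$, $A_{-1}=\Gamma$, and
\[
A_r=(1+1/D)A_{r-1}+3\Gamma M\qquad(0\le r\le D).
\]
Then $A_D\le(1+1/D)^{D+1}\big(\Gamma+3\Gamma M(D+1)\big)=O(D^4)$, with an absolute constant.

\begin{proposition}\label{prop:main}
Let $0\le r\le D$ and $T\ge1$ be integers. If $(S,\mu)$ has a mask $U$ of rank at most $r$ and opacity at most $2^{-2A_rT}$, then it has a blockade of level $T$, width $2^{-A_rT}$ and visible mean error at most $2^{-8}$.
\end{proposition}

\emph{Proof.} We use induction on $r$ and, for fixed $r$, on $T$. The argument below does not invoke the hypothesis for $r-1$ when $r=0$. The case $T=1$ follows from Lemma~\ref{lem:sharp}(2), so let $T\ge2$. Write
\[
A=A_{r-1},\qquad A'=A+2\Gamma M,\qquad\text{so that}\qquad A_r=A'+A/D+\Gamma M.
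\]
Suppose that $(S,\mu)$ has a sharp blockade $(B_i,\nu_i)_{i\le k_\tau}$ of level $\tau<T$ and width $2^{-A'\tau}$. By Lemma~\ref{lem:sharp}(2), this is true for $\tau=1$. It suffices to show that either the proposition holds or the same is true for a larger $\tau<T$. Define
\[
\sigma=\begin{cases}1&\text{if }\tau<M,\\ \min\{\lfloor\tau/M\rfloor,\,T-\tau\}&\text{if }\tau\ge M,\end{cases}
\qquad\beta=2^{-16\tau},\qquad\zeta=2^{-2A\sigma-18\tau}.
\]
Note that $1\le\sigma\le\tau$ and $\tau+\sigma\le T$.

\emph{Classifying the blocks.} We process the indices $j=k_\tau,\dots,1$ in decreasing order and declare each of them \emph{rich} or \emph{poor}. A rich index $i$ receives an inner blockade $(B_{i,a},\nu_{i,a})_{a\le k_\sigma}$ of level $\sigma$ in $(B_i,\nu_i)$. When we reach $j$, define
\[
f_j(x)=\sum_{\text{rich }i>j}\ \sum_{a\le k_\sigma}\bar\nu_{i,a}\{C\mid C(x)\ne c_{ij}\}\qquad(x\in B_j).
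\]
The support of $\bar\nu_{i,a}$ lies in that of $\bar\nu_i$. By sharpness, the average of $f_j$ over $B_j$ is therefore at most $k_\tau k_\sigma2^{-50\tau}\le2^{-30\tau}$. So
\[
B_j'=\{x\in B_j\mid f_j(x)\le2^{1-30\tau}\}
\]
contains at least half of $B_j$. Let $\nu_j'=(\nu_{j,z})_{z\in B_j'}$. By~\eqref{eq:dom}, $\bar\nu_j'\le2^{(A'+3)\tau}\bar\mu$. Hence
\begin{equation}\label{eq:hidden}
\bar\nu_j'\{C\mid(C,x)\in U\}\ \le\ 2^{(A'+3)\tau-2A_r(\tau+\sigma)}\ \le\ \zeta\qquad\text{for every }x\in S.
\end{equation}

If $\tau<M$, declare $j$ rich and obtain its inner blockade by applying Lemma~\ref{lem:sharp}(2) to $(B_j',\nu_j')$.

If $\tau\ge M$, fix a $(\bar\nu_j',\zeta)$-clustering of $B_j'$. Declare $j$ poor if, for every concept, the clusters it splits cover less than a $\beta$ fraction of $B_j'$. Otherwise declare $j$ rich. In this case, Lemma~\ref{lem:rank} and~\eqref{eq:hidden} show that $r\ge1$. They also provide a block of $(B_j',\nu_j')$, of width $\beta$ and weight $1$, with a mask of rank at most $r-1$ and opacity at most $4\zeta/\beta\le2^{-2A\sigma}$. By induction on $r$, this block has a blockade of level $\sigma$ and width $2^{-A\sigma}$, which we take as the inner blockade. By~\eqref{eq:unmask}, applied to the new mask, its mean error is at most
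\[
2^{-8}+2^{10\sigma}\cdot2^{-2A\sigma}\cdot2^{A\sigma}\cdot2^{3\sigma}\ \le\ 2^{-7}.
\]
Thus, for every $\tau$, each rich index $j$ has an inner blockade in $(B_j',\nu_j')$ of level $\sigma$, width $2^{-A\sigma-16\tau}$ and mean error at most $2^{-7}$.

\emph{Case 1: at least half of the indices are rich.} Keep $k_\tau/2$ rich indices and substitute their inner blockades. By~\eqref{eq:levels}, the result has length $2k_{\tau+\sigma}$ and weight $2\rho_{\tau+\sigma}$. For $j<i$, each inner block of $j$ lies in $B_j'$. It therefore contributes at most $2^{1-30\tau}$ to the mean error of each inner block of $i$. So the mean error is at most $2^{-7}+k_\tau k_\sigma2^{1-30\tau}\le2^{-6}$. Lemma~\ref{lem:sharp}(1) yields a sharp blockade of level $\tau+\sigma$ and width $2^{-W}$, where
\[
W=A'\tau+1+A\sigma+16\tau+160D(\tau+\sigma)\ \le\ A'\tau+A\sigma+\Gamma\tau.
\]
If $\tau+\sigma=T$, then $W\le(A'+\Gamma)T\le A_rT$, and the proposition holds. Otherwise, the definition of $\sigma$ gives $\tau\le2M\sigma$. Then $W\le A'(\tau+\sigma)$, and we continue with $\tau+\sigma$ in place of $\tau$.

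\emph{Case 2: more than half of the indices are poor.} Then $\tau\ge M$ and $\sigma\le\tau/(4D^2)$. Each poor set $B_j'$ has at most
\[
N=\zeta^{-2D}=2^{4DA\sigma+36D\tau}\ \le\ 2^{(A/D+36D)\tau}
\]
clusters. We apply Lemma~\ref{lem:select} to the systems $(B_i',\nu_i')$ with $i$ poor. Let $F_i$ be the set of concepts $C$ for which there are a poor $j<i$ and an $x\in P_j$ such that $(C,x)$ is visible and $C(x)\ne c_{ij}$. If $C\in F_i$, then one of the following three events occurs for some poor $j<i$. We bound their probabilities for $C\sim\bar\nu_i'$, drawn independently of the instances $x_j$.
\begin{itemize}
\item $C(x_j)\ne c_{ij}$. By sharpness and $|B_j'|\ge|B_j|/2$, this has total probability at most $2^{1-50\tau}$.
\item $(C,x_j)$ is hidden. By~\eqref{eq:hidden}, this has total probability at most $k_\tau\zeta\le2^{-8}$.
\item $C$ splits $P_j$. Since $j$ is poor, this has total probability at most $k_\tau\beta\le2^{-6}$.
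\end{itemize}
The sum is less than $1/16$. Lemma~\ref{lem:select} thus gives $k_\tau/4$ blocks $(B_i^*,\nu_i^*)$. As blocks of $(S,\mu)$, they have weight $\rho_\tau/2=2^{-3\tau}$ and width $2^{-A'\tau}/(16N)\ge2^{-A_r\tau}$. They have no visible errors at all:
\begin{equation}\label{eq:exact}
C(x)=c_{ij}\quad\text{whenever $j<i$, $\ \bar\nu_i^*(C)>0$, $\ x\in B_j^*$, and $(C,x)$ is visible.}
\end{equation}
On each of these blocks, $U$ has rank at most $r$ and opacity at most $2^{-2A_rT+A_r\tau+3\tau}\le2^{-2A_r(T-\tau)}$. By induction on $T$, each of them has a blockade of level $T-\tau$, width $2^{-A_r(T-\tau)}$ and visible mean error at most $2^{-8}$. Substitute these blockades. By~\eqref{eq:levels}, the result has length $k_T$ and weight $\rho_T$, and its width is $2^{-A_rT}$. By~\eqref{eq:exact}, pairs of blocks from different inner blockades contribute no visible error. So the visible mean error is at most $2^{-8}$, and the proposition holds. \hfill$\Box$

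\emph{Proof.} \emph{(of Theorem~\ref{thm:ramsey}.)} Choose the absolute constant $c_0\in(0,1]$ so that $\alpha=c_0D^{-4}\le1/(2A_D)$ for all $D$. Let $T=\lfloor\log|S|/(2A_D)\rfloor$, so that $|S|^\alpha\le\min\{|S|,2^{T+1}\}$. The first two instances of an order are served for every concept. If $T=0$, it therefore suffices to list $S$ first.

Let $T\ge1$. Proposition~\ref{prop:main}, with the empty mask and $r=D$, gives a blockade $(B_i,\nu_i)_i$ of level $T$ and mean error at most $2^{-8}$. Its blocks have size at least $2^{-A_DT}|S|\ge2^{A_DT}\ge4k_T$. Its cograph has a set $I$ of at least $\sqrt{k_T}$ indices on which $c_{ij}$ takes a single value $b$.

Draw $z_i\in B_i$ uniformly and independently for $i\in I$. Let $\prec$ list these instances by increasing $i$, skipping repetitions, and then list the rest of $\cX$. Fix $i\in I$ and draw $C\sim\nu_{i,z_i}$. Then $C$ has distribution $\bar\nu_i$ and is independent of the $z_j$ with $j<i$. The probability that $z_i$ is a repetition is at most $1/4$. The probability that $C(z_j)\ne b$ for some $j<i$ in $I$ is at most $2^{-8}$. So with probability at least $1/2$, the instance $z_i$ is new and $\prec$ serves $(C,z_i)$. Since $\mu_z\ge\rho_T\nu_{i,z}$, we obtain from~\eqref{eq:levels} that
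\[
\E\sum_{z\in S}\mu_z\{C\mid\ \prec\text{ serves }(C,z)\}\ \ge\ \frac{\rho_T|I|}{2}\ \ge\ 2^{T+1}\ \ge\ |S|^\alpha.
\]
Some outcome attains at least the expectation. \hfill$\Box$

\end{document}
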